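# A Short Proof That the Fourier Sliced-Wasserstein Embedding Is Injective and Bi-Lipschitz

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Amir and Dym on the *Fourier Sliced-Wasserstein (FSW) embedding*. For inputs with at most $N$ points in $\mathbb R^d$, this embedding is almost surely bi-Lipschitz on multisets with $2Nd+1$ coordinates, and injective on distributions with $2Nd+2N-1$ coordinates.

The embedding sorts the input points. Our observation is that generic parameters separate distinct inputs *even if the points are put in the wrong order*. This stronger statement is easier to prove, since it involves only analytic functions. It gives injectivity at once, and the lower Lipschitz bound after one orthogonal projection. No subanalytic or polyhedral geometry is needed.

We also give a short packing proof of the companion result that no Euclidean embedding is bi-Lipschitz on distributions.

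## 1 Introduction

A multiset is a finite list of points whose order is disregarded. Point clouds and vertex neighborhoods in graphs are typical examples. Learning from such data usually begins by mapping each multiset to a vector of fixed length. This map should be *injective*, so that no information is lost, and preferably it should also preserve distances up to bounded factors.

**Definition.** A map $E$ from a family $\mathcal D$ of distributions to $\mathbb R^m$ is *bi-Lipschitz* with respect to the Wasserstein distance $\mathcal W_p$ if, for some $c,C>0$,
$$c\,\mathcal W_p(\mu,\nu)\le \|E(\mu)-E(\nu)\|\le C\,\mathcal W_p(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathcal D.$$

Amir and Dym (2025) introduced the FSW embedding $E^{\mathrm{FSW}}_m$ and established these properties for inputs of varying size. Because the embedding involves sorting, it is only piecewise analytic in its parameters and only piecewise linear in the input points. Their proof handles the first difficulty with the theory of $\sigma$-subanalytic functions, and the second with polyhedral geometry.

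**Main goal.** Prove the same guarantees, for the same embedding and dimensions, using calculus and linear algebra.

**Main results.** Write $\mathcal S_{\le N}(\mathbb R^d)$ and $\mathcal P_{\le N}(\mathbb R^d)$ for the multisets and the distributions with at most $N$ points. We reprove the following results of Amir and Dym, for every $p\in[1,\infty]$.

1. **Bi-Lipschitzness on multisets:** If $m\ge 2Nd+1$, then almost surely $E^{\mathrm{FSW}}_m$ is injective and bi-Lipschitz on $\mathcal S_{\le N}(\mathbb R^d)$ (Theorem 4.1, Corollary 4.3).
2. **Injectivity on distributions:** If $m\ge 2Nd+2N-1$, then almost surely it is injective on $\mathcal P_{\le N}(\mathbb R^d)$ (Theorem 4.1).
3. **Impossibility:** For $N\ge2$, no map from $\mathcal P_{\le N}(\mathbb R^d)$ to $\mathbb R^m$ is bi-Lipschitz (Theorem 4.4).

The first two follow from a single separation statement, Theorem 3.3. We prove everything from textbook facts, including the genericity lemma behind that statement.

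## 2 Problem setting

We first fix notation and then review the known proofs.

### 2.1 Theoretical background

**Multisets and distributions.** For $\Omega\subseteq\mathbb R^d$, the set $\mathcal P_{\le N}(\Omega)$ consists of the distributions $\mu=\sum_{i=1}^N w_i\delta_{x_i}$, where $X=(x_1,\dots,x_N)\in\Omega^N$ and $w$ lies in the probability simplex $\Delta^N$. We say that $(X,w)$ *represents* $\mu$. Zero weights and repeated points are allowed.

As in Amir and Dym (2025), a nonempty multiset is identified with its uniform distribution. Thus $\mathcal S_{\le N}(\mathbb R^d)$ consists of the distributions represented with one of the weight vectors
$$w^{(n)}=(\tfrac1n,\dots,\tfrac1n,0,\dots,0),\qquad 1\le n\le N.$$

**Wasserstein distance.** The distance $\mathcal W_p(\mu,\nu)$ is the infimum of the $L^p$ norm of $\|x-y\|$ over all couplings of $\mu$ and $\nu$, where $\|\cdot\|$ is the Euclidean norm. It is a metric and is nondecreasing in $p$. For distributions on the line,
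$$\mathcal W_1(\mu,\nu)=\int_0^1|Q_\mu(t)-Q_\nu(t)|\,dt,\tag{1}$$
where $Q_\mu(t)=\inf\{x:\mu((-\infty,x])>t\}$ is the quantile function (Santambrogio, 2015, Chapter 2).

**The FSW embedding.** Let $v^T\mu=\sum_i w_i\delta_{v^Tx_i}$. For a parameter $\theta=(v,\xi)$, set
$$E^{\mathrm{FSW}}(\mu;\theta)=2(1+\xi)\int_0^1Q_{v^T\mu}(t)\cos(2\pi\xi t)\,dt.\tag{2}$$
The embedding is $E^{\mathrm{FSW}}_m(\mu)=\big(E^{\mathrm{FSW}}(\mu;\theta_k)\big)_{k=1}^m$, with $\theta_k=(v_k,\xi_k)$. The directions $v_k$ are uniform on $\mathbb S^{d-1}$, the frequencies $\xi_k$ have density $(1+\xi)^{-2}$ on $[0,\infty)$, and all are independent.

### 2.2 Existing proof methods

**Injectivity.** Amir and Dym use the Finite Witness Theorem of Amir et al. (2023), which extends a semialgebraic theorem of Dym and Gortler (2024) to $\sigma$-subanalytic functions. This requires the closure properties and dimension theory of that class.

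For analytic functions, the corresponding principle is due to Sontag (2002); see Alberti et al. (2026) for extensions. We need only this case, and prove it as Lemma A.1. The proof uses the standard device of a nonvanishing derivative of least order (see Mityagin, 2020). The same device is applied to Sontag's count in arXiv:2612.50025, Section 6.5. We claim no novelty for the lemma.

**Bi-Lipschitzness.** The known proofs deduce this property from injectivity. Amir and Dym replace $\mathcal W_1$ by a piecewise-linear metric, using the vertices of the transport polytope. They then apply a closedness argument to a polyhedral image, and separately compare $\mathcal W_1$ with $\mathcal W_\infty$.

The shortest alternative we know uses a lemma of Sverdlov et al. (2024): nonnegative piecewise-linear functions on a compact polytope are comparable if they have the same zeros (see also Tsoukanis, 2026). This still needs a piecewise-linear metric, a polyhedral subdivision, and a prior proof of injectivity. For fixed-size sort embeddings, Balan et al. (2024) use an inductive local analysis.

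**Enumerating the orderings.** Our approach has several precedents. Stability bounds in real phase retrieval take a minimum of singular values over sign patterns (Bandeira et al., 2014). Balan et al. (2022) use finite families of linear maps, indexed by permutations, to analyze and compress the sort embedding. Cahill et al. (2022, Lemmas 14 and 20) range over group elements to analyze max filters. Their lower bound uses the pigeonhole principle and needs a dimension that grows with the order of the group.

Our contribution is to prove separation for all orderings of the FSW embedding at once, with arbitrary weights and no extra coordinates. This one step replaces both the subanalytic and the polyhedral arguments.

## 3 Proposed method

The quantile function lists the projected points in increasing order. We instead list the points themselves, in an arbitrary order. From now on, $(X,w)$ represents $\mu$ and $(Y,u)$ represents $\nu$.

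**Definition 3.1.** For a permutation $\sigma\in S_N$, put $s_0=0$ and $s_i=w_{\sigma(1)}+\dots+w_{\sigma(i)}$. Define the step function $X_\sigma:[0,1)\to\mathbb R^d$ by
$$X_\sigma(t)=x_{\sigma(i)}\qquad\text{for } s_{i-1}\le t<s_i.$$
Define $Y_\tau$ from $(Y,u)$ and $\tau\in S_N$ in the same way. The *branch* indexed by $(\sigma,\tau)$ is
$$F_{\sigma,\tau}(X,Y,w,u;\theta)=2(1+\xi)\int_0^1v^T\big(X_\sigma(t)-Y_\tau(t)\big)\cos(2\pi\xi t)\,dt.$$

If $\sigma$ sorts the numbers $v^Tx_i$, with ties broken arbitrarily, then $v^TX_\sigma=Q_{v^T\mu}$. Hence, for every input and every $\theta$,
$$E^{\mathrm{FSW}}(\mu;\theta)-E^{\mathrm{FSW}}(\nu;\theta)=F_{\sigma,\tau}(X,Y,w,u;\theta)\qquad\text{for some }\sigma,\tau.\tag{3}$$
We will never need to know which branch this is. The reason is that $X_\sigma$, viewed as a random variable on $[0,1)$, has law $\mu$ for *every* $\sigma$. As a result, every branch can tell $\mu$ from $\nu$.

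**Lemma 3.2.** (Proof in Appendix A.2) *Every branch has the following properties.*

1. *It is linear in $(X,Y)$, linear in $v$, and extends to a real-analytic function of all its arguments on the whole Euclidean space.*
2. *If $\mu\ne\nu$, it does not vanish identically as a function of $\theta$.*

We say that $\theta_1,\dots,\theta_m$ *separate all branches at* $(w,u)$ if, for all $X,Y$,
$$\mu\neq\nu\quad\Longrightarrow\quad\text{there is a }k\text{ such that }F_{\sigma,\tau}(X,Y,w,u;\theta_k)\ne0\ \text{ for all }\sigma,\tau.\tag{$\star$}$$
A dimension count, applied to the product of all the branches, gives our central statement.

**Theorem 3.3.** (Proof in Appendix A.2)

1. *If $m\ge2Nd+1$ and $w,u\in\Delta^N$ are fixed, then $(\star)$ holds with probability 1.*
2. *If $m\ge2Nd+2N-1$, then with probability 1, $(\star)$ holds for all $w,u\in\Delta^N$ simultaneously.*

## 4 Theoretical results

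We now derive the guarantees listed in Section 1, beginning with injectivity.

**Theorem 4.1.** *With probability 1, the map $E^{\mathrm{FSW}}_m$ is injective on $\mathcal S_{\le N}(\mathbb R^d)$ if $m\ge2Nd+1$, and on $\mathcal P_{\le N}(\mathbb R^d)$ if $m\ge2Nd+2N-1$.*

*Proof.* By (3), the index $k$ in $(\star)$ is a coordinate in which the embeddings of $\mu$ and $\nu$ differ. For multisets, apply part 1 of Theorem 3.3 to the $N^2$ pairs $(w^{(n)},w^{(r)})$. For distributions, apply part 2. ∎

For fixed weights, choosing one branch in each coordinate gives a linear map of $(X,Y)$. By $(\star)$, its *entire kernel* consists of pairs with $\mu=\nu$. A pair with a small image is close to this kernel, so its two distributions are close to each other. This gives the lower bound in the next theorem.

**Theorem 4.2.** (Proof in Appendix A.3) *Suppose that $(\star)$ holds at $(w,u)$. Then there is $c>0$ such that, for all $X,Y$,*
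$$c\,\mathcal W_\infty(\mu,\nu)\le\big\|E^{\mathrm{FSW}}_m(\mu)-E^{\mathrm{FSW}}_m(\nu)\big\|\le C\,\mathcal W_1(\mu,\nu),$$
*where $C=2\big(\sum_k(1+\xi_k)^2\big)^{1/2}$.*

**Corollary 4.3.** *If $m\ge2Nd+1$, then with probability 1, $E^{\mathrm{FSW}}_m$ is bi-Lipschitz on $\mathcal S_{\le N}(\mathbb R^d)$ for all $p\in[1,\infty]$, with constants independent of $p$.*

*Proof.* Almost surely, $(\star)$ holds at all $N^2$ pairs $(w^{(n)},w^{(r)})$. Take the least of the corresponding constants $c$, and use $\mathcal W_1\le\mathcal W_p\le\mathcal W_\infty$. ∎

When the weights vary freely, no embedding satisfies such bounds.

**Theorem 4.4.** (Proof in Appendix A.3) *Let $N\ge2$ and $p\in[1,\infty]$, and let $\Omega\subseteq\mathbb R^d$ have nonempty interior. No map $E:\mathcal P_{\le N}(\Omega)\to\mathbb R^m$ is bi-Lipschitz with respect to $\mathcal W_p$.*

Our proof uses the same kind of rescaled two-point distributions as that of Amir and Dym. We compare many of them at once, which removes their reduction to homogeneous embeddings. The obstruction is the standard failure of the doubling property, used for another transport metric by Bate and Garcia-Pulido (2022).

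## 5 Conclusion

The injectivity and bi-Lipschitzness of the FSW embedding have a common cause: generic parameters separate distinct inputs under every ordering of their points.

The argument bypasses the auxiliary theorem of Amir and Dym (2025, Theorem 4.2) on general injective, homogeneous, piecewise-linear maps. It also makes no use of their sliced-Wasserstein approximation theorem. We do not reprove either of these.

Our lower Lipschitz constant is explicit, but it is a minimum of singular values over $(N!)^{2m}$ matrices for each pair of weights. A natural next step is to estimate its typical size.

## Appendix A: Proofs

Appendix A.1 proves the dimension count, Appendix A.2 applies it to the branches, and Appendix A.3 proves the metric statements.

### A.1 Zeros of analytic functions

**Lemma A.1** (Sontag's dimension count). *Let $G:\mathbb R^D\times\mathbb R^q\to\mathbb R$ be real analytic, and let $m>D$. For Lebesgue-almost every $(\theta_1,\dots,\theta_m)\in\mathbb R^{mq}$, every $z\in\mathbb R^D$ with $G(z;\theta_1)=\dots=G(z;\theta_m)=0$ satisfies $G(z;\cdot)\equiv0$.*

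*Proof.* Suppose that $G(z;\cdot)$ vanishes at every $\theta_k$, but not identically. By analyticity, some partial derivative in $\theta$, of positive order, is nonzero at $\theta_k$. Choose one of least order and omit one differentiation. This gives a multi-index $\alpha_k$ with
$$\partial_\theta^{\alpha_k}G(z;\theta_k)=0,\qquad\nabla_\theta\,\partial_\theta^{\alpha_k}G(z;\theta_k)\ne0\qquad(k=1,\dots,m).\tag{4}$$

Now fix $\alpha=(\alpha_1,\dots,\alpha_m)$, and let $M_\alpha$ be the set of all $(z,\theta_1,\dots,\theta_m)$ satisfying (4). The $m$ equations have linearly independent gradients on $M_\alpha$, since $\theta_k$ occurs only in the $k$-th equation, whose gradient in $\theta_k$ is nonzero. By the implicit function theorem, $M_\alpha$ is empty or a smooth submanifold of dimension $D+mq-m<mq$. Its projection to $\mathbb R^{mq}$ therefore has measure zero. These countably many projections cover all exceptional tuples. ∎

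### A.2 Separation by all branches

*Proof of Lemma 3.2.* The function $h(s,\xi)=\int_0^s\cos(2\pi\xi t)\,dt$ is given by a power series that converges on all of $\mathbb R^2$. We have
$$\int_0^1v^TX_\sigma(t)\cos(2\pi\xi t)\,dt=\sum_{i=1}^Nv^Tx_{\sigma(i)}\big(h(s_i,\xi)-h(s_{i-1},\xi)\big),$$
and each $s_i$ is linear in $w$. The same holds for $Y_\tau$, which proves part 1.

If $\mu\ne\nu$, then $X_\sigma$ and $Y_\tau$ have different laws, so they differ on a set of positive measure. Hence $v^T(X_\sigma-Y_\tau)$ is nonzero in $L^2[0,1]$ for some coordinate vector $v$. The functions $\cos(\pi jt)$, $j=0,1,2,\dots$, form an orthogonal basis of $L^2[0,1]$. Thus the branch is nonzero at $\theta=(v,j/2)$ for some $j$. ∎

*Proof of Theorem 3.3.* Apply Lemma A.1, with $q=d+1$, to the analytic function
$$G=\prod_{\sigma,\tau\in S_N}F_{\sigma,\tau}.$$
For part 1, take $z=(X,Y)$, so that $D=2Nd$. For part 2, also include in $z$ the first $N-1$ entries of $w$ and of $u$. These determine the last entries, and $D=2Nd+2N-2$. In both cases $m>D$.

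If $z$ represents a pair $\mu\ne\nu$, then by Lemma 3.2 no factor of $G(z;\cdot)$ vanishes identically. By analyticity, neither does the product. So for almost every parameter tuple, each such $z$ has an index $k$ with $G(z;\theta_k)\ne0$. This is exactly $(\star)$.

Finally, the branches are linear in $v$, so the exceptional set is invariant under positive rescaling of each $v_k$. By polar coordinates, it is also null when the $v_k$ are uniform on the sphere. Since the $\xi_k$ have a density, it has probability zero. ∎

**Remark.** The same proof saves $d+1$ coordinates. Translating all $2N$ points by one vector, or multiplying them by one nonzero scalar, preserves both sides of $(\star)$. For a pair $\mu\ne\nu$, we may therefore assume that $y_N=0$ and that some coordinate of another point equals $1$. Apply Lemma A.1 on each of these finitely many affine subspaces, which have dimension $D-d-1$. The two thresholds become $(2N-1)d$ and $(2N-1)d+2N-2$. The first matches the count of Dym et al. (2025) for fixed-size sort embeddings.

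### A.3 Bi-Lipschitzness and its failure

*Proof of Theorem 4.2.* Projection along a unit vector does not increase transport costs. Hence, by (1) and (2),
$$\big|E^{\mathrm{FSW}}(\mu;\theta_k)-E^{\mathrm{FSW}}(\nu;\theta_k)\big|\le2(1+\xi_k)\,\mathcal W_1(v_k^T\mu,v_k^T\nu)\le2(1+\xi_k)\,\mathcal W_1(\mu,\nu).$$
Squaring and summing over $k$ gives the upper bound.

For the lower bound, each choice of permutations $(\sigma_k,\tau_k)_{k=1}^m$ defines a linear map
$$L:\mathbb R^{2Nd}\to\mathbb R^m,\qquad L(X,Y)=\big(F_{\sigma_k,\tau_k}(X,Y,w,u;\theta_k)\big)_{k=1}^m.$$
There are finitely many such maps, and by $(\star)$ none is zero. Let $\lambda>0$ be the least of their nonzero singular values.

Given $z=(X,Y)$, use (3) to choose $L$ with $Lz=E^{\mathrm{FSW}}_m(\mu)-E^{\mathrm{FSW}}_m(\nu)$. Let $z'=(X',Y')$ be the orthogonal projection of $z$ onto $\ker L$, so that $\|Lz\|\ge\lambda\|z-z'\|$. The chosen permutations need not sort the points of $z'$, but $(\star)$ applies regardless. It shows that $(X',w)$ and $(Y',u)$ represent the same distribution $\rho$. Moving each $x_i$ to $x_i'$ and each $y_i$ to $y_i'$ gives
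$$\begin{aligned}\mathcal W_\infty(\mu,\nu)&\le\mathcal W_\infty(\mu,\rho)+\mathcal W_\infty(\rho,\nu)\\&\le\max_i\|x_i-x_i'\|+\max_i\|y_i-y_i'\|\\&\le\sqrt2\,\|z-z'\|\le\frac{\sqrt2}{\lambda}\,\|Lz\|.\end{aligned}$$
Thus the lower bound holds with $c=\lambda/\sqrt2$. ∎

*Proof of Theorem 4.4.* After a translation, $\Omega$ contains the segment from $0$ to some $x\ne0$. Fix an integer $K\geq 1$, use the convention $1/\infty=0$, and set
$$r=2^{-K/p}\|x\|,\qquad a_j=2^{(j-K)/p}x,\qquad\mu_j=(1-2^{-j})\,\delta_0+2^{-j}\delta_{a_j}\qquad(1\le j\le K).$$
Each $\mu_j$ lies in $\mathcal P_{\le2}(\Omega)$, and $\mathcal W_p(\mu_j,\delta_0)=2^{-j/p}\|a_j\|=r$.

If $i<j$, every coupling of $\mu_i$ and $\mu_j$ moves mass at least $2^{-i}-2^{-j}\ge2^{-i-1}$ from $a_i$ to $0$. Therefore
$$\mathcal W_p(\mu_i,\mu_j)\ge2^{-(i+1)/p}\|a_i\|=2^{-1/p}r\ge r/2.$$

Suppose that $E$ is bi-Lipschitz with constants $c,C$. Then the $K$ open balls of radius $cr/4$ around the points $E(\mu_j)$ are disjoint. They all lie in the ball of radius $Cr+cr/4$ around $E(\delta_0)$. Comparing volumes gives $K\le(1+4C/c)^m$, which is false for large $K$. ∎
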